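# Proving the Three Phases of GAN Training — How Refining Causes Collapsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Networks (GANs) can learn every mode of a dataset and lose most of them later. Recent experiments describe this as three phases: fitting, refining, and a collapse in which the number of modes is repeatedly halved. We prove that this whole sequence occurs. We train a one-layer neural generator with the non-saturating loss on a Gaussian mixture with narrow modes at the vertices of a cube. The discriminator is optimal, the gradients are exact, and there is no regularization. The generated distribution first approaches the data in total variation, and then passes from $2^n$ modes to $2^{n-1}$, $2^{n-2}$, and so on. We determine which modes survive, the time of each halving up to a constant factor, and the sharp threshold for collapse. Equal learning rates for weights and biases are exactly critical: near a centered initialization, any fixed slowdown of the biases removes the collapse. Under weight decay, a related argument shows that deep tanh generators can converge, from almost every initialization, only to collapsed states.

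## 1 Introduction

A GAN (Goodfellow et al., 2014) suffers mode collapse when its generator covers only part of the data. The most puzzling form of this failure comes late: samples improve for a long time, become diverse and realistic, and then deteriorate (Brock et al., 2019).

Most theories of collapse locate the fault in the discriminator or in the interaction of the two players (Li et al., 2018; Becker et al., 2022; Durr et al., 2023). With an optimal discriminator, convergence has been proved for a two-Gaussian generator (Li et al., 2018) and for unconstrained particles (Huang & Zhang, 2023). Mode-seeking objectives are also known to have stable collapsed fixed points (Soletskyi et al., 2024; Brandon et al., 2026). These results do not show that a model can first learn the data distribution and then lose it. Appendix A gives further background.

In this paper, we follow a GAN from initialization through a near-perfect fit to collapse. To our knowledge, this is the first proof of late collapse under an optimal discriminator, and the first derivation of the halving of modes.

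### 1.1 Motivation

Anonymous (n.d.) trained a Non-Saturating GAN (NSGAN) on eight Gaussian modes in three dimensions. The samples spread from the origin (*fitting*) and gathered at the modes and on the segments between them (*refining*). The eight modes then became four, two and one (*collapsing*). That work relates refining to the growing steepness of the generator. It attributes collapsing to an overfitted discriminator that throws particles far from the modes, and supports the succession of phases by experiments.

We ask whether this succession is already present in ideal training, where NSGAN steadily decreases a divergence from the data. It is, because that divergence charges a price of order $\sigma^{-2}$ for a sample between modes of width $\sigma$, but only a bounded price for a missing mode.

The generator has two ways to empty the gap between modes. It can steepen the transition between them, or slide the transition into the tail of the latent Gaussian. The first is refining and the second is collapsing. The heat equation ties the two motions together, so the force that steepens the generator also makes it slide. Table 1 summarizes the outcome.

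Table 1: The three phases. The scale $M_i$ is an explicit function of the initialization of neuron $i$. Only neurons with $M_i$ below $\sigma^{-2}$ collapse.

| Phase | Time | Mass between modes | Coverage |
|---|---|---|---|
| Fitting | $t\asymp1$ | Order one | Spreads over the cube |
| Refining | $1\ll t\ll \min_i M_i^3$ | Order $t^{-1/3}$ | All modes, equal weights |
| Collapsing | $t\asymp M_i^3$ | Vanishing | Halved by neuron $i$ |

### 1.2 Our Contributions

**A proof of the three phases.** Theorems 3.1, 4.1 and 5.1 describe a single training trajectory up to time $\exp(\sigma^{-\eta})$, including the successive halvings.

**A sharp threshold for collapse.** Theorem 5.1 identifies the surviving modes as well as the lost ones. It yields the law of their number under random initialization, a remedy, and an early stopping rule. Theorem 5.2 shows that almost every fixed initialization collapses once the modes are narrow enough.

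**Extensions to other losses and to deep generators.** Section 6 treats the reverse Kullback–Leibler (KL) loss, suboptimal discriminators, and the minimax loss. It also treats tanh networks of any depth on arbitrary bounded data under weight decay.

## 2 Preparatory Work

We specify the model in Section 2.1, split its gradient into two forces in Section 2.2, and describe the initialization in Section 2.3. All proofs are in Appendix B.

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. The notation $x\ll y$ means $x/y\to0$, and $x\asymp y$ means that $x/y$ is bounded above and below by positive constants.

### 2.1 Which GAN Do We Train?

Fix $n\ge1$. The data and the generator are

$$p_{\rm data}=2^{-n}\sum_{v\in\{\pm1\}^n}\mathcal N(v,\sigma^2I_n),\qquad g_\theta=X+\sigma\xi,\qquad X=\psi(Wz+\beta).$$

Here $z\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,I_n)$ are independent, $k\ge n$, and $\psi(x)=\max(-1,\min(1,x))$ acts coordinatewise. Thus real and generated samples are smoothed by the same kernel. All entries of $\theta=(W,\beta)$ are trained.

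Let $p_g$ be the density of $g_\theta$. The optimal discriminator is $d^*=p_{\rm data}/(p_{\rm data}+p_g)$. Put $\ell=-\log d^*$ and $\bar\ell(x)=\mathbb E\,\ell(x+\sigma\xi)$. NSGAN training is the flow

$$\dot W=-\sigma^2\nabla_W\mathbb E\,\bar\ell(X),\qquad \dot\beta=-\kappa\sigma^2\nabla_\beta\mathbb E\,\bar\ell(X),\tag{1}$$

where $\bar\ell$ is held fixed during differentiation. The factor $\sigma^2$ sets the unit of time. The constant $\kappa>0$ is the ratio of the two learning rates, and $\kappa=1$ is ordinary gradient flow.

The gradients in (1) are those of the divergence (Arjovsky & Bottou, 2017; Shannon et al., 2020)

$$\mathcal L(\theta)=\int(p_g+p_{\rm data})\log\frac{p_g+p_{\rm data}}{2p_{\rm data}}\ \ge0,$$

which is smooth wherever $W$ has rank $n$.

**Definition 2.1.** *Write the $i$th row of $W$ as $W_i=w_ie_i$ with $w_i>0$ and $|e_i|=1$. We call $w_i$ the steepness of neuron $i$ and $b_i=\beta_i/w_i$ its offset. Let $R=(e_i\cdot e_j)_{i,j}$.*

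The offset controls coverage, since $\mathbb P(X_i>0)=\Phi(b_i)$. If $b=0$, $R=I$ and all $w_i\to\infty$, then $p_g\to p_{\rm data}$ and $\mathcal L\to0$. Collapse is therefore not forced by a lack of capacity.

### 2.2 Splitting the Gradient into Two Forces

Let $V(x)=(1-|x|)^2/2$ and $F(q)=(q+2^{-n})\log(1+2^nq)$. The cost of *mode mixture* for one neuron and the cost of *mode imbalance* are

$$\Psi(w,\beta)=\mathbb E_{\zeta\sim\mathcal N(0,1)}V\big(\psi(w\zeta+\beta)\big),\qquad \mathcal D(b,R)=\sum_vF(q_v),\quad q_v=\mathbb P(\operatorname{sgn}X=v).$$

Write $\Psi_i=\Psi(w_i,\beta_i)$ and $\varphi_i=\varphi(b_i)$, and let $\nabla_i$ be the gradient in $(W_i,\beta_i)$.

**Lemma 2.1.** *Let $K\ge1$ and $1\le\log(1/\sigma)\le L\le\sigma^{-1/2}$. Call $\theta$ admissible if $R\succeq I/K$, $1/K\le w_i\le e^{L^2}$ and $|b_i|\le\min(L,Kw_i)$ for all $i$. For admissible $\theta$,*

$$|\sigma^2\nabla_i\mathcal L-\nabla_i\Psi_i|\le C\sigma^2L^4\frac{\varphi_i}{w_i},\tag{2}$$

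$$|\sigma^2\nabla_i\mathcal L-\nabla_i\Psi_i-\sigma^2\nabla_i\mathcal D|\le C\sigma^2L^4\sum_{j=1}^n\frac{\min(\varphi_i,\varphi_j)}{w_iw_j},\tag{3}$$

*where $C$ depends only on $n$ and $K$.*

The mixture force has an exact structure.

**Lemma 2.2.** *With $b=\beta/w$, we have $-\partial_\beta\Psi=\mu\beta$ and $-\partial_w\Psi=\mu w(1-\chi b^2)$, where*

$$\mu=\frac{2\varphi(b)}{w^3}\int_0^1u(1-u)\,e^{-u^2/2w^2}\,\frac{\sinh(ub/w)}{ub/w}\,du.\tag{4}$$

*The function $\chi(w,b)$ is continuous for $b\neq0$, and satisfies $0<\chi\le1$ and $1-\chi\le1/(3w^2)$.*

### 2.3 How Is Training Initialized?

To find the relevant scale, ignore $\mathcal D$ for a moment, set $\chi=1$, and measure time by the clock $ds=\mu\,dt$. Lemma 2.2 gives

$$\frac{d\beta}{ds}=\kappa\beta,\qquad\frac{db}{ds}=h(b):=b(\kappa-1+b^2),\qquad\frac{d\log w}{ds}=1-b^2.\tag{5}$$

For $\kappa\ge1$, a nonzero offset blows up after the clock time

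$$T(b)=\int_{|b|}^\infty\frac{dx}{h(x)}=\begin{cases}\dfrac1{2b^2},&\kappa=1,\\[2mm]\dfrac1{2(\kappa-1)}\log\Big(1+\dfrac{\kappa-1}{b^2}\Big),&\kappa>1.\end{cases}$$

**Definition 2.2.** *The collapse scale of neuron $i$ is $M_i=|\beta_i(0)|\,e^{\kappa T(b_i(0))}$. Set $M_i=\infty$ if $b_i(0)=0$ or $\kappa<1$.*

**Assumption 2.1.** *The ratio $\kappa\in(0,2)$ is fixed. The initialization and $k$ may depend on $\sigma$. As $\sigma\to0$,*

$$w_i(0)\to\omega_i\in(0,\infty),\quad b(0)\to0,\quad R(0)\to I,\quad\frac{\log M_i}{\log(1/\sigma)}\to a_i\in(0,\infty]\setminus\{2\}.$$

The first three limits hold for the usual Gaussian initialization as $k\to\infty$. We put

$$S=\{i:a_i<2\},\qquad A=\{i:a_i>2\}.$$

In statements under Assumption 2.1, limits are taken as $\sigma\to0$, and the time $t$ may depend on $\sigma$ subject to $t\le\exp(\sigma^{-\eta})$. The constant $\eta>0$ depends only on $\kappa$ and the $a_i$.

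## 3 The First Phase — Fitting

When the $\omega_i$ are small, the samples start near the origin. They spread over the cube in bounded time.

**Theorem 3.1.** *Under Assumption 2.1, for each fixed $t$, the law of $X$ converges in total variation to that of $(\psi(\omega_i(t)\zeta_i))_{i\le n}$. Here the $\zeta_i$ are independent standard Gaussians, and*

$$\dot\omega_i(t)=2\int_0^{1/\omega_i(t)}y\,\big(1-\omega_i(t)y\big)\varphi(y)\,dy,\qquad\omega_i(0)=\omega_i.$$

The speed exceeds $0.1$ while $\omega_i(t)\le1$. By time $10$, therefore, every mode holds a share of the samples bounded away from zero, however small the initial weights were. A share of order one also lies between the modes.

## 4 The Second Phase — Refining

Next, the generator steepens while its offsets remain small.

**Theorem 4.1.** *Under Assumption 2.1, suppose that $t\to\infty$ and $t\ll M_i^3$ for all $i\in S$. Then every neuron has steepness $w_i\asymp t^{1/3}$. For $1\le j\le n$, the probability that exactly $j$ coordinates of $X$ lie in $(-1,1)$ is of order $t^{-j/3}$. Moreover,*

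$$\mathrm{TV}(p_g,p_{\rm data})\to0.$$

In three dimensions, the interior of the cube empties first, then its faces, and finally its edges. This matches the segments between modes observed by Anonymous (n.d.). The last assertion says that the generator has learned the entire distribution.

## 5 The Third Phase — Collapsing

We describe the collapse in Section 5.1, ask how typical it is in Section 5.2, and give a stopping rule in Section 5.3.

### 5.1 Which Modes Are Lost, and When?

For $J\subseteq S$, let $p_J$ be the equally weighted mixture of the $2^{n-|J|}$ modes $\mathcal N(v,\sigma^2I_n)$ that satisfy $v_i=\operatorname{sgn}\beta_i(0)$ for all $i\in J$. The following is our main result.

**Theorem 5.1.** *Under Assumption 2.1, let $J\subseteq S$. Suppose that $t\to\infty$, that $t\gg M_i^3$ for $i\in J$, and that $t\ll M_i^3$ for $i\in S\setminus J$. Then*

$$\mathrm{TV}(p_g,p_J)\to0.$$

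Thus each neuron in $S$ removes half of the remaining modes at a time of order $M_i^3$, and the neurons in $A$ remove none. The halvings take place at polynomial times in $1/\sigma$, and the loss of modes persists at least until $\exp(\sigma^{-\eta})$. Throughout, $\mathcal L$ is decreasing.

The threshold has a simple meaning. Mode mixture costs about $1/w$ and imbalance costs about $\sigma^2$, so the force that balances the modes becomes effective only at steepness $\sigma^{-2}$. A neuron collapses if its offset escapes before then. For ordinary gradient flow, neuron $i$ collapses or survives according as

$$\lim 4\,b_i(0)^2\log(1/\sigma)\quad\text{is greater or less than }1.$$

For $1<\kappa<2$, the critical offset is much smaller, namely $\sigma^{2(\kappa-1)+o(1)}$. For $\kappa<1$ we have $S=\emptyset$, so training the biases more slowly than the weights, by any fixed factor, removes the third phase.

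### 5.2 How Typical Is Collapsing?

**Corollary 5.1.** *Let $\kappa=1$ and $\omega>0$, and initialize all entries of $W$ and $\beta$ independently from $\mathcal N(0,\omega^2/k)$. Suppose that $k/\log(1/\sigma)\to\alpha\in(0,\infty)$. On a suitable probability space, Assumption 2.1 holds almost surely with distinct $a_i$. The halvings therefore occur one at a time. The final number of modes is $2^N$, where*

$$N\sim\mathrm{Binomial}\big(n,\ 2\Phi(\sqrt\alpha/2)-1\big).$$

If the initialization stays fixed as the modes narrow, the collapse is total, and no small-offset assumption is needed.

**Theorem 5.2.** *Let $\kappa\ge1$. Fix any initialization with $\operatorname{rank}W=n$ and all $\beta_i\ne0$. Then*

$$\lim_{t\to\infty}\lim_{\sigma\to0}\ \mathbb P\big(\text{the vertex nearest to }g_{\theta(t)}\text{ is }\operatorname{sgn}\beta(0)\big)=1.$$

### 5.3 Early Stopping

By (5), the steepness peaks when the offset reaches one. This gives a warning that can be read from the weights alone.

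**Corollary 5.2.** *Under Assumption 2.1, suppose $S\neq\emptyset$. Let $\hat t$ be the first time at which some $\dot w_i\le0$. Then $\hat t\asymp\min_iM_i^3$ and $\max_i|b_i(\hat t)|\to1$.*

At the warning, the half of the cube that is about to disappear still holds mass $\Phi(-1)+o(1)\approx0.159$. By Theorem 4.1, every checkpoint with $1\ll t\ll\hat t$ is asymptotically exact.

## 6 Beyond the Solvable Model

### 6.1 Other Discriminators and Losses

**Proposition 6.1.** *Suppose that Assumption 2.1 holds with $A=\emptyset$. Theorems 3.1, 4.1 and 5.1 remain true for every solution of (1) if $\ell$ is replaced by*

1. *the reverse KL loss $\log(p_g/p_{\rm data})$; or*
2. *$-\log d_t$, for any discriminators with $\sup|\log d_t-\log d^*|\le\sigma^{-\eta}$ at all times.*

In contrast, the original minimax loss cannot produce late collapse under an optimal discriminator. Its flow decreases the Jensen–Shannon divergence, which lies between $\mathrm{TV}^2/2$ and $(\log2)\mathrm{TV}$. Once the total variation is small, it stays small.

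### 6.2 Deep Generators

The link between steepening and sliding needs only a Gaussian latent and an affine first layer. Let $p_{\rm data}=\nu*\mathcal N(0,\sigma^2I_n)$, where $\nu$ is any compactly supported probability measure. Let $g_\theta=X+\sigma\xi$, where

$$X=W^{(D)}\tanh\big(\cdots\tanh(W^{(1)}z+\beta^{(1)})\cdots\big)+\beta^{(D)}$$

has depth $D\ge2$ and arbitrary widths. Training with weight decay at rate $\lambda>0$ is the gradient flow of

$$\mathcal J=\sigma^2\mathcal L+\frac\lambda2\sum_{l=1}^D\|W^{(l)}\|_F^2.$$

**Theorem 6.1.** *For every $\sigma,\lambda>0$ and Lebesgue-almost every initialization, if the flow converges, then its limit satisfies*

$$\|W^{(1)}\|_{\rm op}\le\sigma/\sqrt\lambda\qquad\text{and}\qquad\mathbb E|g_\theta-\mathbb Eg_\theta|^2\le C\sigma^2.$$

*The constant $C$ depends on $\nu$, $\lambda$, the architecture and the initialization, but not on $\sigma$.*

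For small $\sigma$, this penalty favors collapsed generators globally. The theorem says that there is also no local minimum at which a diverse generator could come to rest.

## 7 Conclusion

Fitting, refining and collapsing all occur along one gradient flow with an optimal discriminator. The force that removes mode mixture also pushes the transitions between modes into the latent tail, and each transition that escapes takes half of the modes with it. Whether it escapes is decided by a race to steepness $\sigma^{-2}$. Appendix C states the limits of these results.

## References

Anonymous. Magnifying the three phases of GAN training — fitting, refining and collapsing. Manuscript under double-blind review, n.d.

M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. In *ICLR*, 2017.

E. Becker, P. Pandit, S. Rangan, and A. Fletcher. Instability and local minima in GAN training with kernel discriminators. In *NeurIPS*, 2022.

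A. Bond and Z. Doğan. Solvable high-dimensional GAN dynamics under structured and mismatched second moments. arXiv:2606.27246, 2026.

J. Brandon, B. Loureiro, N. A. Cayco-Gajic, and A. Pellegrino. The balance between feature learning and collapse in dynamical systems-based generative models. arXiv:2611.12156, 2026.

A. Brock, J. Donahue, and K. Simonyan. Large scale GAN training for high fidelity natural image synthesis. In *ICLR*, 2019.

S. Durr, Y. Mroueh, Y. Tu, and S. Wang. Effective dynamics of generative adversarial networks. *Physical Review X*, 13, 2023.

W. Gao and M. Li. Evolution of discriminator and generator gradients in GAN training: From fitting to collapse. *TMLR*, 2025.

I. Goodfellow et al. Generative adversarial nets. In *NeurIPS*, 2014.

Y.-J. Huang and Y. Zhang. GANs as gradient flows that converge. *JMLR*, 24, 2023.

M. Khayatkhoei, M. Singh, and A. Elgammal. Disconnected manifold learning for generative adversarial networks. In *NeurIPS*, 2018.

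J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 2019.

J. Li, A. Mądry, J. Peebles, and L. Schmidt. On the limitations of first-order approximation in GAN dynamics. In *ICML*, 2018.

R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 4, 1958.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? In *NeurIPS*, 2022.

M. Shannon et al. Non-saturating GAN training as divergence minimization. arXiv:2010.08029, 2020.

R. Soletskyi, M. Gabrié, and B. Loureiro. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.

U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: A no GAN's land. In *ICML*, 2020.

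C. Wang, H. Hu, and Y. M. Lu. A solvable high-dimensional model of GAN. In *NeurIPS*, 2019.

## A Additional Literature Review

**Phases of training.** The three phases, the halving experiment, and the use of steepness to describe refining are due to Anonymous (n.d.). Gao & Li (2025) combine generator steepness and discriminator gradients in a stopping metric. Corollary 5.2 proves that steepness gives such a warning in our model.

**Mode mixture versus mode collapse.** Arjovsky & Bottou (2017) observed that the non-saturating loss punishes unrealistic samples far more than missing modes. Khayatkhoei et al. (2018) described the resulting dilemma for continuous generators. Tanielian et al. (2020) and Salmona et al. (2022) quantified the steepness needed to separate modes. These are static statements, whereas we determine which option training takes and when.

**Dynamics of collapse.** Wang et al. (2019) and Bond & Doğan (2026) solve high-dimensional models of adversarial subspace learning. The closest work on mode-seeking gradient flows is by Soletskyi et al. (2024), for Gaussian mixture families, and Brandon et al. (2026), for linear normalizing flows. Both identify collapsed attractors. Our trajectories come arbitrarily close to the target before they collapse.

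**Tools.** The Gaussian differentiation identity behind Lemma 2.2 and Theorem 6.1 is classical (Price, 1958). Theorem 6.1 also uses the saddle-avoidance theorem of Lee et al. (2019).

## B Proofs of the Theorems

### B.1 Splitting the Gradient

*Proof of Lemma 2.1.* Let $u=Wz+\beta$ have density $\rho$, and let $\zeta_j=u_j/w_j-b_j$, so that $\zeta\sim\mathcal N(0,R)$. Fix $i$, write $u=(u_i,u')$, and define

$$m(u)=\rho(u)\,\big(\mathbb E[z\mid u],\,1\big),\qquad\mathbb E[z\mid u]=\sum_j(R^{-1}\zeta)_je_j.$$

Differentiating expectations of test functions gives $\nabla_i\rho=-\partial_{u_i}m$.

**Gaussian estimates.** We have $|m|\le C(1+|\zeta|)\rho$ and $|\partial_{u_i}m|\le C(1+|\zeta|^2)\rho/w_i$. If $|u_j|\le1$, admissibility gives $\varphi(\zeta_j)\asymp\varphi_j$ and $|\zeta_j|\le CL$. The joint density of $(\zeta_i,\zeta_j)$ is at most $C\min(\varphi(\zeta_i),\varphi(\zeta_j))$. Conditioning on one or two coordinates therefore gives, for $|u_i|\le1$ and $j\ne i$,

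$$\int|m|\,du'\le\frac{CL\varphi_i}{w_i},\qquad\int|\partial_{u_i}m|\,du'\le\frac{CL^2\varphi_i}{w_i^2},\qquad\int_{|u_j|<1}|m|\,du'\le\frac{CL\min(\varphi_i,\varphi_j)}{w_iw_j}.\tag{6}$$

**The size of the loss.** The function $U(y)=\sum_jV(y_j)$ is half the squared distance from $y$ to the nearest vertex. Hence $(2\pi\sigma^2)^{n/2}p_{\rm data}$ lies between $2^{-n}e^{-U/\sigma^2}$ and $e^{-U/\sigma^2}$. With $P=(2\pi\sigma^2)^{n/2}p_g\le1$, this gives

$$U/\sigma^2+\log P\le\log(p_g/p_{\rm data})\le\ell\le U/\sigma^2+(n+1)\log2.$$

On the cube, $\rho\ge e^{-CL^2}$. So for $x\in[-1,1]^n$,

$$P(x+\sigma\xi)\ge e^{-(|\xi|+1)^2/2}\,\mathbb P(|X-x|\le\sigma)\ge c\,\sigma^ne^{-(|\xi|+1)^2/2-CL^2}.$$

Let $\bar V$ be the convolution of $V$ with $\mathcal N(0,\sigma^2)$. Averaging over $\xi$ yields, on the cube,

$$\sigma^2\bar\ell(x)=\sum_j\bar V(x_j)+r(x),\qquad|r|\le C\sigma^2L^2.\tag{7}$$

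**Proof of (2).** For a Lipschitz function $H$ on the cube,

$$\nabla_i\mathbb EH(X)=I[H]:=\int\!\!\int_{-1}^1\partial_iH\big(u_i,\psi(u')\big)\,m(u)\,du_i\,du'.$$

Thus $\sigma^2\nabla_i\mathcal L-\nabla_i\Psi_i=I[(\bar V-V)(x_i)]+I[r]$.

The function $(\bar V-V)'(x)=2\operatorname{sgn}(x)\Phi(-|x|/\sigma)$ is odd. In the first term we may therefore subtract $m(0,u')$ from $m(u)$. By (6), that term is $O(\sigma^2L^2\varphi_i/w_i^2)$.

In the second term, write $m(u)=m(0,u')+[m(u)-m(0,u')]$ and integrate the bracketed part by parts in $u_i$. With $\Delta H(x')=H(1,x')-H(-1,x')$, (6) and (7) give

$$I[r]=\int\Delta r\big(\psi(u')\big)\,m(0,u')\,du'+O(\sigma^2L^4\varphi_i/w_i^2).\tag{8}$$

Applying (6) and (7) to the remaining integral proves (2).

**Proof of (3).** By the third bound in (6), replacing $\psi(u')$ by $\operatorname{sgn}u'$ in (8) costs no more than the right side of (3). Also $\Delta r=\sigma^2\Delta\bar\ell$, because $\bar V$ is even. It remains to evaluate $\bar\ell$ at the vertices.

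Let $N_v$ be the density of $\mathcal N(v,\sigma^2I)$, and put $\tilde p=\sum_vq_vN_v$. Then

$$\|p_g-\tilde p\|_1\le2\,\mathbb P(X\notin\{\pm1\}^n)\le C\sum_j\varphi_j/w_j.$$

Furthermore, $\tilde p-2^nq_vp_{\rm data}=\sum_{v'\ne v}(q_{v'}-q_v)N_{v'}$, and every $N_v$ is at most $2^np_{\rm data}$. Since $\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$,

$$|\bar\ell(v)-\log(1+2^nq_v)|\le2^n\|p_g-\tilde p\|_1+2^n\sum_{v'\ne v}\int\min(N_v,N_{v'})\le C\sum_j\frac{\varphi_j}{w_j}+Ce^{-1/(2\sigma^2)}.$$

As $e^{-1/(2\sigma^2)}\le e^{-L^2}\le1/w_i$, the first bound in (6) shows that this error is also absorbed in (3).

Finally, put $H(v)=\log(1+2^nq_v)=F'(q_v)-1$. The identities $\nabla_i\rho=-\partial_{u_i}m$ and $\sum_v\nabla_iq_v=0$ give

$$\int\Delta H(\operatorname{sgn}u')\,m(0,u')\,du'=\sum_vH(v)\nabla_iq_v=\nabla_i\mathcal D.\qquad\square$$

### B.2 Structure of the Mixture Force

*Proof of Lemma 2.2.* By symmetry, assume $b>0$. The identities extend to $b=0$ by continuity, and there we set $\chi=1$. Direct differentiation gives

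$$-\partial_\beta\Psi=\frac{2\varphi(b)}w\int_0^1(1-u)\,e^{-u^2/2w^2}\sinh(ub/w)\,du,$$

which is (4). The Gaussian density satisfies the heat equation, so $\partial_w\Psi=w\,\partial_\beta^2\Psi$. Differentiating once more in $\beta$ gives $-\partial_w\Psi=\mu w(1-\chi b^2)$, with

$$\chi b^2=1+b^2-\langle x\coth x\rangle,\qquad x=ub/w.$$

The average is taken over $u\in(0,1)$ with weight equal to the integrand above. Since $1\le x\coth x\le1+x^2/3$, we obtain $0\le1-\chi\le1/(3w^2)$.

The sign of $\chi$ is that of $\int_0^{1/w}(1-wy)G(y)\,dy$, where

$$G(y)=\varphi(y)\big[(1+b^2)\sinh by-by\cosh by\big].$$

The function $G$ changes sign once, from positive to negative. Integration by parts gives $\int_0^\infty G=\int_0^\infty\varphi(y)(\sinh by-by)\,dy>0$. Hence $\int_0^rG>0$ for every $r>0$, and

$$\int_0^{1/w}(1-wy)G(y)\,dy=w\int_0^{1/w}\!\!\int_0^rG(y)\,dy\,dr>0.\qquad\square$$

### B.3 The Training Trajectory

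**Proposition B.1.** *Under Assumption 2.1, the following hold uniformly for $t\le\exp(\sigma^{-\eta})$.*

1. *$R\to I$.*
2. *For $i\in A$, $b_i\to0$ and $w_i^3\asymp1+t$.*
3. *For $i\in S$, $b_i$ keeps its sign, and $|b_i|$ first reaches $1/2$ at a time $t_i\asymp M_i^3$. Moreover,*

$$(1+t)^{1/3}\asymp w_i\asymp\frac{M_i}{|b_i|\,e^{\kappa T(b_i)}}\qquad(t\le t_i),\tag{9}$$

$$w_i\asymp\frac{M_i}{|b_i|}\to\infty,\qquad t-t_i\asymp M_i^3\int_{1/2}^{|b_i|}\frac{dx}{x^6\varphi(x)}\qquad(t> t_i).\tag{10}$$

*Proof.* Choose $\eta$ small in terms of $\kappa$ and the $a_i$. In particular, require $\eta\le1/4$ and $4\eta\le a_i\le2-8\eta$ for $i\in S$. Then choose $\delta\le\eta$ small in terms of all fixed quantities. Put

$$\Lambda=\log(1/\sigma),\qquad L=\sigma^{-\eta},\qquad\varepsilon=\sigma^2L^5,\qquad K=2+4/\min_i\omega_i.$$

Constants below do not depend on $\sigma$, $\eta$ or $\delta$, and $\sigma$ is always sufficiently small. For $\kappa\ge1$, the formula for $T$ gives $T(b_i(0))/\Lambda\to a_i$.

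Let $\mu_i,\chi_i$ be the quantities of Lemma 2.2 for neuron $i$, and let $s_i(t)=\int_0^t\mu_i$. Let $t_*\le e^L$ be the largest time such that, on $[0,t_*]$,

$$\theta\text{ is admissible},\qquad\|R-I\|\le\delta,\qquad|b_i|\le\delta\ \ (i\in A),\qquad s_i\le L^2\ \ (1\le i\le n).\tag{11}$$

We work on $[0,t_*]$ and show that all these constraints hold strictly, which forces $t_*=e^L$.

By (4), admissibility implies $\mu_i\asymp\varphi_i/w_i^3$. Let a prime denote $d/ds_i$, and drop the index $i$. Then (2) and Lemma 2.2 give

$$b'=b(\kappa-1+\chi b^2)+O(\varepsilon w),\qquad(\log w)'=1-\chi b^2+O(\varepsilon w),\qquad e'=O(\varepsilon w).\tag{12}$$

**Step 1: collapsing neurons.** Let $i\in S$, so that $\kappa\ge1$. Denote initial values by a subscript $0$, and assume by symmetry that $b_0>0$. For now, restrict to $s\le(a+\eta)\Lambda$. As long as $w\le2w_0e^s$ and $b\ge\frac12b_0e^{(\kappa-1)s}$, we have

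$$\varepsilon w\,\max\{1,\ 1/b,\ 1/h(b)\}\le\sigma^{2-a-6\eta-o(1)}\le\sigma^\eta.\tag{13}$$

For $\kappa=1$, this follows from $b_0\asymp\Lambda^{-1/2}$. For $1<\kappa<2$, it follows from $h(b)\ge(\kappa-1)b$, $w/b\le Ce^{(2-\kappa)s}/b_0$ and $b_0=\sigma^{(\kappa-1)a+o(1)}$.

Since $\chi>0$, (12) and (13) give $(\log w)'\le1+C\sigma^\eta$ and $(\log b)'\ge\kappa-1-C\sigma^\eta$. As $\sigma^\eta\Lambda\to0$, the two provisional bounds on $w$ and $b$ never fail. Consequently,

$$\beta=(1+o(1))\beta_0e^{\kappa s},\qquad e_i(t)-e_i(0)=o(1),\qquad\frac{d}{ds}T(b)=-1+O(w^{-2}+\sigma^\eta).\tag{14}$$

Until $b$ first reaches $1/2$, we have $1/2\le(\log w)'\le2$. Thus $w$ increases and $\frac d{dt}w^3\asymp1$. Also $\int w^{-2}ds=O(1)$, so $T(b)=T(b_0)-s+O(1)$. Substituting this into $wb=\beta\asymp\beta_0e^{\kappa s}$ proves (9). The function $b\,e^{\kappa T(b)}$ is bounded below on $(0,1/2]$, so $w\le CM$. If $b$ reaches $1/2$, it does so at a time $t_i\asymp M^3$, with $\beta\asymp M$.

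After that time, $w=\beta/b\ge cM/L\ge L^2$. Hence $\frac d{ds}T(b)=-1+o(1)$, and $b$ increases. Since $T>0$, the clock advances by only $O(1)$ more. Therefore $s\le T(b_0)+O(1)$ throughout, and the restriction on $s$ was harmless. It also follows that $\beta\asymp M$, and so

$$w\asymp M/b,\qquad\dot b\asymp\mu\,h(b)\asymp b^6\varphi(b)/M^3.$$

This proves (10). Since $t\le e^L$, it gives $b\le C\sqrt L$. The constraints on $w_i$, $b_i$ and $s_i$ in (11) therefore hold strictly. We record that

$$w_j\le C\min\{M_j,\ (1+t)^{1/3}\}\qquad(j\in S).\tag{15}$$

If $A=\emptyset$, (14) gives $R\to I$ and we may pass directly to Step 6. In that case only (2) is used.

**Step 2: steepness of the surviving neurons.** Let $i\in A$. We now use (3), together with

$$\frac{\min(\varphi_i,\varphi_j)}{w_i^2w_j}\le\frac{\varphi_i}{w_i^3}+\frac{\varphi_j}{w_j^3}\le C(\mu_i+\mu_j).$$

The chain rule gives the following equations, each with error $O(\varepsilon\sum_j\mu_j)$:

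$$\dot b_i=\mu_ib_i(\kappa-1+\chi_ib_i^2)-\frac{\sigma^2(\kappa+b_i^2)}{w_i^2}\,\partial_{b_i}\mathcal D,\tag{16}$$

$$\dot e_i=-\frac{\sigma^2}{w_i^2}\sum_{j\ne i}(\partial_{R_{ij}}\mathcal D)\,(e_j-R_{ij}e_i),\tag{17}$$

$$\frac12\frac d{dt}\log\Big(w_i^2+\frac{\beta_i^2}\kappa\Big)=\mu_i\,\frac{1+(1-\chi_i)b_i^2}{1+b_i^2/\kappa}.\tag{18}$$

The term $\mathcal D$ is absent from (18) because it is invariant under scaling of $(W_i,\beta_i)$. By (11), the errors integrate to $O(\varepsilon L^2)=o(1)$.

Let $Y(0)=w_i(0)$, and let $\dot Y/Y$ equal the right side of (18). Then $Y$ increases, $w_i=(1+O(\delta))Y$, and

$$\frac d{dt}Y^3=3w_i^3\mu_i\,(1+O(\delta)).$$

By (4), $3w_i^3\mu_i\asymp1$, which gives $w_i^3\asymp1+t$. More precisely, $3w_i^3\mu_i=\varphi(0)(1+O(\delta+w_i^{-2}))$, so

$$Y^3=\varphi(0)(1+t)\big(1+O(\delta+(1+t)^{-2/3})\big).$$

For small $\delta$, it follows that

$$\mu_i\le\bar\mu(t):=\frac{1+\eta}{3(1+t)}+\frac C{(1+t)^{5/3}}.\tag{19}$$

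In particular, $s_i\le CL$ and $\omega_i/2\le w_i\le Ce^{L/3}$. The constraints on $s_i$ and $w_i$ hold strictly.

**Step 3: the restoring force.** Let $q^A$ be the law of $\operatorname{sgn}X$ after each coordinate $j\in S$ is overwritten by $\operatorname{sgn}b_j(0)$. Put $\mathcal D_A=\sum_vF(q^A_v)$. This depends only on the vector $x$ of variables $b_i$ and $R_{ij}$ with distinct $i,j\in A$.

The logarithmic derivatives of the $\mathcal N(b,R)$ density with respect to $(b,R)$ are $O(1+|\zeta|^2)$. Overwriting has an effect only if $\operatorname{sgn}(b_j)\zeta_j<-|b_j|$ for some $j\in S$. Hence $q-q^A$ and its first derivatives are $O(L\sum_{j\in S}\varphi_j)$. The same bound holds for the first derivatives of $\mathcal D-\mathcal D_A$, since $F$ is smooth on $[0,1]$.

By (15), $w_j\le Cw_i$ for $j\in S$ and $i\in A$. Thus (16) and (17) hold with $\mathcal D_A$ in place of $\mathcal D$ and with error $O(f)$, where

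$$f(t)=\varepsilon\Big(\sum_{j\in A}\mu_j+\sum_{j\in S}w_j\mu_j\Big).$$

Let $\bar M=\max_{j\in S}M_j$, or $\bar M=1$ if $S=\emptyset$. By (11) and (15), for $0\le\gamma<1$,

$$\int_0^{t_*}\frac{f(t)\,dt}{\big(\sigma^6(1+t)\big)^{\gamma/3}}\le CL^7(\sigma^2\bar M)^{1-\gamma}.\tag{20}$$

If $\gamma$ is bounded away from $1$ and $\eta$ is small, the right side is at most a positive power of $\sigma$.

For the vertices $v$ charged by $q^A$, the Gaussian orthant probabilities have the expansion

$$2^{|A|}q_v^A=1+\sqrt{\frac2\pi}\sum_{i\in A}v_ib_i+\frac2\pi\sum_{i<j\in A}v_iv_jR_{ij}+O(|x|^2).$$

The functions $v_i$ and $v_iv_j$ are orthogonal, $\sum_vq^A_v=1$, and $F''>0$. Therefore, for some $c_1,c_2>0$,

$$\mathcal D_A=\text{const}+\frac{c_1}2\sum_ib_i^2+\frac{c_2}2\sum_{i<j}R_{ij}^2+O(|x|^3).$$

Moreover, $\mathcal D_A$ is smooth and invariant under $b\mapsto-b$. Put $B=\max_{i\in A}|b_i|$ and $Q=\max_{i\ne j\in A}|R_{ij}|$, with $Q=0$ if $|A|=1$. Then

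$$\partial_{b_i}\mathcal D_A=c_1b_i+O(\delta B),\qquad\partial_{R_{ij}}\mathcal D_A=c_2R_{ij}+O\big(\delta(B+Q)\big).\tag{21}$$

**Step 4: offsets of the surviving neurons.** Apply (16) and (21) at an index $i$ attaining $B$. For almost every $t$,

$$\dot B\le\mu_iB(\kappa-1+B^2)-c\,\sigma^2B/w_i^2+Cf.\tag{22}$$

If $\kappa<1$, take $\delta^2<1-\kappa$. Then $\dot B\le Cf$, and $B=o(1)$ by (20).

Now let $\kappa\ge1$. Since $\mu_i\le Cw_i^{-3}$ and $w_i^3\asymp1+t$, the negative term in (22) dominates the first term after a time $\bar t=C\sigma^{-6}$. From then on, $\dot B\le Cf$. It thus suffices to prove $B=o(1)$ up to $\min(\bar t,t_*)$. Fix $a'$ with $2<a'<\min_{i\in A}a_i$.

For $\kappa=1$, we have $B(0)\le(2a'\Lambda)^{-1/2}$. The function $\tilde B(t)=B(t)+\sigma+C\int_t^{t_*}f$ satisfies $\frac d{dt}\tilde B\le\bar\mu\tilde B^3$. By (19) and (20), for small $\eta$,

$$\frac1{2\tilde B(t)^2}\ge\frac1{2\tilde B(0)^2}-\int_0^{\bar t}\bar\mu\ge\big(a'-2(1+\eta)-o(1)\big)\Lambda\to\infty.$$

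For $1<\kappa<2$, we have $B(0)\le\sigma^{a'(\kappa-1)}$. Put $\gamma=(\kappa-1+\delta^2)(1+\eta)$. Grönwall's inequality, (19) and (20) give

$$B(t)\le C\sigma^{a'(\kappa-1)-2\gamma}+CL^7(\sigma^2\bar M)^{1-\gamma}.$$

As $\eta\to0$, $\gamma$ tends to $\kappa-1<1$. For small $\eta$, both terms therefore tend to zero. In every case, $\sup_{[0,t_*]}B=o(1)$.

**Step 5: correlations.** For distinct $i,j\in A$, (17) and (21) give

$$\dot R_{ij}=-\sigma^2(w_i^{-2}+w_j^{-2})\big(c_2R_{ij}+O(\delta(B+Q))\big)+O(f).$$

Hence $\dot Q\le Cf$ almost everywhere on $\{Q\ge B\}$. It follows that

$$Q\le\max\{Q(0),\ \sup B\}+C\int_0^{t_*}f=o(1).$$

Let $E$ have columns $e_i$, $i\in A$, and let $\Pi=E(E^\top E)^{-1}E^\top$ be the projection onto their span. By Step 3, $(I-\Pi)\dot E=O(f)$. The derivative $\dot\Pi$ is the sum of $(I-\Pi)\dot E(E^\top E)^{-1}E^\top$ and its transpose, so $\|\Pi(t)-\Pi(0)\|=o(1)$. For $i\in A$ and $j\in S$, (14) now gives

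$$|R_{ij}(t)|\le|\Pi(t)e_j(t)|=|\Pi(0)e_j(0)|+o(1)=o(1).$$

Correlations within $S$ are $o(1)$ by (14). Thus $R\to I$.

**Step 6: conclusion.** All constraints in (11) hold strictly, so $t_*=e^L$. For $i\in S$, we have $e^L\gg M_i^3$, while (9) allows $|b_i|$ to stay below $1/2$ only for a time $O(M_i^3)$. Hence $t_i$ exists. $\square$

### B.4 The Three Phases

*Proof of Theorems 3.1, 4.1 and 5.1.* Let $i\in S$. If $1+t\ll M_i^3$, then $t<t_i$, and (9) forces $|b_i|e^{\kappa T(b_i)}\to\infty$. Hence $b_i\to0$. If $t\gg M_i^3$, then (10) forces $|b_i|\to\infty$. For $i\in A$, we always have $b_i\to0$.

On bounded time intervals, $\beta_i\to0$ uniformly, so (2) gives $\dot w_i=-\partial_w\Psi(w_i,0)+o(1)$. The limiting equation is the one in Theorem 3.1, and Grönwall's inequality gives $w_i(t)\to\omega_i(t)$. Since $R\to I$, the Gaussian law of $Wz+\beta$ converges in total variation. This proves Theorem 3.1.

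In Theorem 5.1, every $w_i$ tends to infinity, so $X$ is a vertex with probability tending to one. The coordinates in $J$ take the sign of $\beta_i(0)$ with probability tending to one. The remaining signs are asymptotically independent and uniform, because their offsets vanish and $R\to I$. Adding $\sigma\xi$ does not increase total variation, so $\mathrm{TV}(p_g,p_J)\to0$.

The case $J=\emptyset$ gives the convergence in Theorem 4.1. There $w_i\asymp t^{1/3}$ by Proposition B.1. Coordinate $i$ lies in $(-1,1)$ exactly when $|\zeta_i+b_i|<1/w_i$, and this gives the probabilities of order $t^{-j/3}$. $\square$

*Proof of Corollary 5.1.* Write $W_{ij}(0)=\omega Z_{ij}/\sqrt k$ and $\beta_i(0)=\omega Z_i/\sqrt k$, using one infinite array of independent standard Gaussians. By the strong law of large numbers, $w_i(0)\to\omega$, $R(0)\to I$ and $\sqrt k\,b_i(0)\to Z_i$. Thus $a_i=\alpha/(2Z_i^2)$. Almost surely these numbers are distinct and differ from $2$. Finally, $i\in A$ exactly when $|Z_i|<\sqrt\alpha/2$. $\square$

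*Proof of Corollary 5.2.* For $t=O(\min_iM_i^3)$, all neurons satisfy $\varepsilon w_i=o(1)$. Hence (12) gives $\dot w_i=\mu_iw_i(1-\chi_ib_i^2+o(1))$. When $|b_i|\ge1/2$, we have $w_i\to\infty$ and so $\chi_i\to1$. For any fixed $c\in(0,1/2)$, therefore, $\dot w_i>0$ when $|b_i|\le1-c$, and $\dot w_i<0$ when $|b_i|\ge1+c$. By (10), $\max_i|b_i|$ crosses both levels at times of order $\min_iM_i^3$. $\square$

*Proof of Proposition 6.1.* The proof of (2) uses only (7) and the smoothness of $\bar\ell$, which is a Gaussian convolution. The bounds leading to (7) were also proved for $\log(p_g/p_{\rm data})$. Changing $\ell$ by at most $\sigma^{-\eta}=L$ preserves (7) as well. When $A=\emptyset$, the proofs of the three theorems never use (3). $\square$

### B.5 Collapse from a Fixed Initialization

*Proof of Theorem 5.2.* Consider (1) with $\sum_i\Psi_i$ in place of $\sigma^2\mathcal L$. The neurons decouple, $R$ is constant, and the velocities are bounded. Since $(V\circ\psi)''\le1$ in the sense of distributions, $\dot w=-w\,\partial_\beta^2\Psi\ge-w$. This flow therefore exists for all time, with $w>0$.

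On a bounded time interval, a fixed neighborhood of its path is admissible for some $K$, with $L=\log(1/\sigma)$ and $\sigma$ small. By (2) and Grönwall's inequality, the true flow converges to this path as $\sigma\to0$. It suffices to show that each $b_i$ diverges along it, with its initial sign.

Assume $b_0>0$. By Lemma 2.2,

$$\dot\beta=\kappa\mu\beta,\qquad\dot b=\mu b(\kappa-1+\chi b^2)>0.$$

Suppose that $b$ stays bounded. Then $w=\beta/b$ is bounded below. So is $\chi$, because it is positive and continuous and tends to $1$ uniformly as $w\to\infty$. Therefore $\dot b\ge c\mu$, and $\int_0^\infty\mu\,dt<\infty$. This bounds $\beta$, and hence $w$, from above. But then (4) bounds $\mu$ away from zero, a contradiction. $\square$

### B.6 Deep Generators

*Proof of Theorem 6.1.* Locally uniformly in $\theta$, the output $X$ is bounded and its parameter derivatives grow polynomially in $z$. Differentiation under the integrals shows that $\mathcal J$ is smooth. Since $\mathcal J\ge0$, its gradient flow exists for all positive time.

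Take a critical point, write $W=W^{(1)}$, and fix a unit vector $e$. Put $\zeta=e\cdot z$, and let $N_X$ be the density of $\mathcal N(X,\sigma^2I)$.

Replacing $\beta^{(1)}$ by $\beta^{(1)}+\tau We$ is the same as translating $z$ by $\tau e$. At $\tau=0$, the first two derivatives of $p_g$ along this line are

$$p_1=\mathbb E[\zeta N_X],\qquad p_2=\mathbb E[(\zeta^2-1)N_X].$$

Replacing $W$ by $W(I+\tau ee^\top)$ is the same as dilating $\zeta$. The *first* derivative of $p_g$ along this second line is again $p_2$. Criticality in that direction gives

$$\sigma^2\int\ell\,p_2+\lambda|We|^2=0.$$

The second derivative of $\mathcal J$ along the first line is therefore

$$\sigma^2\int\ell\,p_2+\sigma^2\int\frac{p_1^2}{p_g+p_{\rm data}}\le-\lambda|We|^2+\sigma^2,$$

where we used $\int p_1^2/p_g=\mathbb E\big[\mathbb E[\zeta\mid g_\theta]^2\big]\le1$. So every critical point with $\|W\|_{\rm op}>\sigma/\sqrt\lambda$ has a negative Hessian eigenvalue.

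Lee et al. (2019) prove the following. For a $C^1$ self-map of Euclidean space with everywhere invertible derivative, the points whose orbits converge to a fixed point with a derivative eigenvalue of modulus greater than one form a null set. The time-one map of our flow is such a map, and its derivative at a critical point is $\exp(-\nabla^2\mathcal J)$. This proves the first bound.

Let $X'\sim\nu$ be independent of $X$. By convexity of the KL divergence,

$$\sigma^2\mathcal L\le\sigma^2\,\mathrm{KL}(p_g\|p_{\rm data})\le\tfrac12\mathbb E|X-X'|^2.$$

Thus the initial value of $\mathcal J$ is at most a constant $\mathcal J_0$ independent of $\sigma$. Since $\mathcal J$ decreases, every weight matrix has norm at most $(2\mathcal J_0/\lambda)^{1/2}$. At the limit, the map $z\mapsto X$ therefore has Lipschitz constant at most $\sigma\lambda^{-1/2}(2\mathcal J_0/\lambda)^{(D-1)/2}$. The Gaussian Poincaré inequality gives the second bound. $\square$

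## C Discussions

The complete three-phase description concerns a one-layer generator, the cube mixture, and the limit of narrow modes. It shows that sampling noise, finite steps and discriminator error are not needed for late collapse. It does not show that they play no part in experiments with deep networks.

For deep generators, Theorem 6.1 needs weight decay and constrains only convergent trajectories. We have not proved the three phases for unregularized deep networks.

Theorem 5.1 leaves out the borderline case $a_i=2$ and makes no claim beyond time $\exp(\sigma^{-\eta})$. The restriction $\kappa<2$ keeps the errors in (13) and (20) from being amplified to the size of the offsets. Theorem 5.2 holds for every $\kappa\ge1$.
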